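# LOWER BOUNDS ON NETWORK-FLOW TESTS FOR LOWER-TRUNCATED TRANSVERSAL POLYMATROIDS AND THEIR SUMS

Claude

*Autonomous unpublished manuscript*

**Abstract** Imai showed that membership in a lower-truncated transversal polymatroid $P(p,d)$ is decided by a fixed list of flow problems. We prove three lower bounds for tests whose networks are chosen before the input vector is seen.

First, let the input enter each network only as the vector of supplies. On the complete $r$-uniform hypergraph with $n$ vertices, for fixed $r\ge2$ and $0<d<pr$, the least number of networks is $\Theta(n^{\lceil d/p\rceil})$, however large they may be. Second, let supplies and capacities be arbitrary affine functions of the input. For the plane rigidity matroid of $K_n$, the least total number of vertices, arcs and nonzero coefficients is $\Theta(n^4)$. Thus Imai's test is optimal up to a constant factor.

Third, we exhibit two simple graphs with a common set of $\binom n2$ edges such that, with arbitrary affine data, every network for the sum of their rank functions has $2^{\Omega(\sqrt n)}$ vertices and arcs. This polymatroid nevertheless has a linear formulation of polynomial size.

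## Introduction

Cycle matroids of graphs and matroids of plane skeletal structures are defined by counts $|X|\le p|\Gamma(X)|-d$ on a bipartite graph $(U,W;A)$. Building on work of Sugihara, Imai [7] reduced membership in the corresponding polymatroids to network flows. His test uses one flow for each element of $U$ [7, Theorem 2.1], or one for each element of $W$ when $d\le p$ [7, Theorem 2.4]. In his concluding remarks he observed that the technique does not carry over directly to the sum of the rank functions of two graphs. We ask whether other networks could do with fewer flows, and whether some network of polynomial size handles that sum.

Flow tests are special extended formulations. Those of Martin [12], Iwata et al. [8] and Conforti et al. [1] have size $O(n^3)$ for spanning trees of $K_n$ and $O(n^4)$ for its plane rigidity matroid. Pelleriti and Pokutta [16] recently proved that the spanning tree polytope needs $\Omega(n^3/\log^7n)$ inequalities, and Pokutta [17] had obtained $\Theta(n^3)$ under a symmetry assumption. The bound of [16] passes to the rigidity polytope, which has a spanning tree polytope as a face. It is the best earlier bound that we know for flow tests of that polytope. Bounds on general formulations cannot settle the question about two graphs, since the polymatroid is a Minkowski sum of two forest polytopes and so has a polynomial-size formulation.

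Other limitations of networks are known. The cycle matroid of $K_4$ is not a gammoid, and Živný, Cohen and Jeavons [18] found submodular functions that cut functions cannot express. These results do not exclude networks whose data are general affine functions of the input, because every polytope has such a network. Fiorini and Pashkovich [4] proved exponential bounds in a different model, where the polytope must be a projection of an uncapacitated flow polytope.

Our results are as follows. In §2 the input enters each network only as the supply vector, as in [7]. On complete $r$-uniform hypergraphs, with fixed $r\ge2$ and $0<d<pr$, we show that $\Theta(n^{\lceil d/p\rceil})$ networks are necessary and sufficient. Hence both of Imai's theorems are tight. We also show that the plane rigidity matroid of $K_n$ is not the intersection of fewer than $n(n-1)/12$ gammoids.

In §3 and §4 we allow arbitrary affine supplies and capacities, and assume no symmetry. For the plane rigidity matroid we prove the tight bound $\Omega(n^4)$, counting vertices, arcs and nonzero coefficients. For the sum of two graphic rank functions we prove the bound $2^{\Omega(\sqrt n)}$, counting vertices and arcs only.

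All these bounds concern exact tests by networks fixed in advance. They do not bound the running time of adaptive algorithms such as those of [2].

## 1. Preliminaries

### 1.1. Polymatroids

We write $\chi_X$ for the characteristic vector of $X$, put $x(X)=\sum_{e\in X}x(e)$, and identify a polymatroid with its independence polyhedron. Let $U$ be a family of subsets of $W$. For $X\subseteq U$, let $\Gamma(X)$ be the union of the members of $X$. For $S\subseteq W$, let $E(S)$ be the set of members of $U$ contained in $S$. If every member has at least $d/p$ points, then

$$P(p,d;\alpha)=\{x\in\mathbb R^U\mid 0\le x\le\alpha,\ \ x(X)\le p|\Gamma(X)|-d\ \ (\emptyset\ne X\subseteq U)\}\tag{1.1}$$

is a polymatroid [7]. We omit $\alpha$ when it is infinite.

We use two facts from Edmonds [3] about a polymatroid with rank function $\rho$. An independent vector supported on $X$ can be increased on $X$ to an independent vector with $x(X)=\rho(X)$. If $\rho$ is positive on singletons, then $x(X)\le\rho(X)$ defines a facet whenever $X$ is nonempty, adding any element to $X$ raises its rank, and $\rho(X_1)+\rho(X_2)>\rho(X)$ for each partition of $X$ into two nonempty parts.

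### 1.2. Networks with affine data

An *affine network* on $U$ is a directed graph with a supply $b_v(x)$ at each vertex and a capacity $c_a(x)$ on each arc. These are real affine functions of $x\in\mathbb R^U$, except that a capacity may be $\infty$. The network *accepts* $x\ge0$ if some flow $f$ with $0\le f\le c(x)$ has net outflow $b_v(x)$ at every vertex $v$. It *represents* the set of vectors that it accepts. Its *size* is the number of vertices and arcs. Its *length* is the size plus the number of nonzero coefficients of variables in the functions $b_v$ and $c_a$.

A list of such tests becomes a single network by disjoint union. Tests that compare a minimum cut with an affine threshold, as in [15], are included. Indeed, put the threshold as supply at the source and as demand at the sink, and add a return arc of infinite capacity.

Let $V$ consist of the vertices and the arcs of finite capacity. Call $Z\subseteq V$ *closed* if no arc of infinite capacity leaves it and it contains every finite-capacity arc with an end in $Z$. Put

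$$g_a=c_a,\qquad g_v=-b_v-\sum\{c_a\mid a\in V\text{ is an arc with head }v\}.$$

For $w\in\mathbb R^V$, let $g(w)$ be the affine function $\sum_{v\in V}w(v)g_v$, and write $g(Z)=g(\chi_Z)$. Let $\beta_e(w)$ be the coefficient of $x(e)$ in $g(w)$. This linear functional depends only on the restriction of $w$ to

$$V_e=\{v\in V\mid x(e)\text{ occurs in }g_v\}.$$

Note that $|V|$ is at most the size, and $\sum_e|V_e|$ is at most twice the length. Vectors in $\mathbb R^V$ are multiplied coordinatewise.

**Lemma 1.1.** Suppose that a network accepts every point of a full-dimensional polytope $P$.

(i) It accepts $x\ge0$ iff $g(Z)(x)\ge0$ for all closed $Z$.

(ii) If $x\in P$ and $g(Z_i)(x)=0$ for closed sets $Z_1,\dots,Z_j$, then $g(Z_1\cap\dots\cap Z_j)(x)=0$.

(iii) If it represents $P$, and $f(x)\ge0$ defines a facet other than a nonnegativity constraint, then $g(Z)=\lambda f$ for some closed $Z$ and some $\lambda>0$.

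**Proof:** The total supply vanishes on $P$, hence identically. By Gale's theorem [6], $x$ is then accepted iff $c(x)\ge0$ and the supply of each vertex set $Y$ is at most the capacity $c(\delta^+Y)$ of the arcs leaving it. If this capacity is finite, the smallest closed set with vertex part $Y$ has $g=c(\delta^+Y)-b(Y)$. Each further arc $a$ adds $c_a$, and $\{a\}$ is itself closed. This gives (i).

Unions and intersections of closed sets are closed, and $g(Z\cap Z')+g(Z\cup Z')=g(Z)+g(Z')$. This gives (ii). Finally, every linear description of a full-dimensional polytope contains a positive multiple of each facet inequality, which gives (iii). □

A small network forces linear dependencies among its closed sets. Ranks of cut incidence vectors were used in a similar spirit for mimicking networks [10]. We need the following form.

**Lemma 1.2.** In a list of vectors of $\mathbb R^N$, all but at most $lN$ members have $l$ expressions as linear combinations of other members, with pairwise disjoint index sets of size at most $N$.

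**Proof:** Remove a basis of the list, then a basis of the rest, and so on, $l$ times. A remaining member lies in the span of each removed basis. □

## 2. The Number of Flows

### 2.1. Supply networks

A *supply network* is an affine network with constant capacities whose vertex set contains $U$ and a sink $t\notin U$. The supply at $u\in U$ is $x(u)$ plus a constant, the supplies outside $U\cup\{t\}$ are constants, and $t$ absorbs the total. The networks of [7] are of this kind.

For a closed set $Z$ not containing $t$, we have

$$g(Z)(x)=\kappa(Z)-x(Z\cap U),$$

where $\kappa$ is additive over the elements of $Z$. If $t\in Z$, all coefficients of variables in $g(Z)$ are nonnegative.

Fix an integer $r\ge2$, reals $p,d$ with $0<d<pr$, and $\alpha\in(0,\infty]$. Let $|W|=n$, and let $U$ consist of all $r$-subsets of $W$. Put

$$P=P(p,d;\alpha),\qquad h=\lceil d/p\rceil,\qquad \varphi(S)=p|S|-d.$$

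Choose an integer $s_0>r$ such that $(ps-d)/\binom sr<\min\{\alpha,pr-d\}$ for all $s\ge s_0$.

**Lemma 2.1.** (i) If $|S|\ge s_0$, then $x(E(S))\le\varphi(S)$ defines a facet of $P$.

(ii) If $|S\cap S'|\ge s_0$, then some $x\in P$ has $x(E(S)\cup E(S'))=\varphi(S\cup S')$.

**Proof:** (i) Let $s=|S|$ and $\theta=\varphi(S)/\binom sr$. The sequence $\theta\binom kr-pk+d$ is convex, negative at $k=r$ and zero at $k=s$, so it is negative in between. Hence $\theta\chi_{E(S)}\in P$. After its zero coordinates are raised slightly, the given inequality is the only tight one in (1.1).

(ii) Put $K=S\cap S'$. Take $x_0\in P$ supported on $E(K)$ with total $\varphi(K)$. Increase it on $E(S)$ to $x_1\in P$ with total $\varphi(S)$, and on $E(S')$ to $x_2\in P$ with total $\varphi(S')$. Both agree with $x_0$ on $E(K)$. So $x=x_1+x_2-x_0$ lies between $0$ and $\alpha$ and has the required total.

Let $Y\subseteq S\cup S'$ with $x(E(Y))>0$. By symmetry we may assume $|Y\cap S|\ge r$. The elements of $E(Y\cap S)$ contribute at most $\varphi(Y\cap S)$. The other elements of $E(Y)$ in the support of $x$ lie in $E(K\cup(Y-S))-E(K)$, so they contribute at most $p|Y-S|$. Thus $x(E(Y))\le\varphi(Y)$, and $x\in P$. □

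Consider a supply network that accepts every point of $P$. For $|K|\ge s_0$, a *witness* for $K$ is a closed set $Z\not\ni t$ with $Z\cap U=E(K)$ and $\kappa(Z)=\varphi(K)$.

**Lemma 2.2.** If $Z,Z'$ are witnesses for $K,K'$ and $|K\cap K'|\ge s_0$, then $Z\cap Z'$ is a witness for $K\cap K'$.

**Proof:** Lemma 2.1 gives $\kappa(Z\cap Z')\ge\varphi(K\cap K')$ and $\kappa(Z\cup Z')\ge\varphi(K\cup K')$. The two left sides and the two right sides have the same sum, so equality holds. □

The next lemma uses alternating sums, as Mason's criterion for strict gammoids does [13], together with the symmetrization argument of Minsky and Papert [14].

**Lemma 2.3.** Let $R,Y$ be disjoint, with $|R|<h$ and $|Y|\ge2s_0$. Then $R\cup Y$ and the sets $R\cup(Y-y)$, $y\in Y$, cannot all have witnesses in the same network.

**Proof:** Suppose that $Z$ and $Z_y$ are such witnesses. For $J\subseteq Y$ put

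$$Z(J)=Z\cap\bigcap_{y\in Y-J}Z_y,\qquad \delta(J)=\kappa(Z(J))-\varphi(R\cup J).$$

Then $Z(J)\cap U=E(R\cup J)$. By Lemma 2.2, $\delta(J)=0$ when $|J|\ge s_0$. Since the network accepts $0$, we have $\delta(\emptyset)\ge d-p|R|>0$.

Let $|J|\ge s_0$. As $s_0>r$, the closed set $\bigcup_{y\in J}Z(J-y)$ contains $E(R\cup J)$. Its $\kappa$-value is therefore at least $\varphi(R\cup J)=\kappa(Z(J))$. Expand this value by inclusion and exclusion. The alternating sum of $\varphi(R\cup I)$ over $I\subseteq J$ is zero, so we obtain

$$\sum_{I\subseteq J}(-1)^{|J-I|}\delta(I)\le0.\tag{2.1}$$

Let $\delta_i$ be the mean of $\delta$ over the $i$-subsets of $Y$, and put $Q(j)=\sum_{i<s_0}(-1)^i\delta_i\binom ji$. Averaging (2.1) gives $(-1)^jQ(j)\le0$ for $s_0\le j\le2s_0$. Since $\deg Q<s_0$,

$$\sum_{i=0}^{s_0}\binom{s_0}{i}(-1)^{s_0+i}Q(s_0+i)=0.$$

No term is positive, so all terms vanish. Then $Q$ is identically zero, contrary to $Q(0)=\delta(\emptyset)>0$. □

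### 2.2. Theorems

The selection of sets in the next proof is in the spirit of Füredi's method of intersection structures [5].

**Theorem 2.1.** For fixed $r,p,d,\alpha$ as above, the least number of supply networks such that $P$ is the set of vectors accepted by all of them is $\Theta(n^{\lceil d/p\rceil})$.

**Proof:** The upper bound follows [7] and [1]. For each $h$-subset $R$ of $W$, let the supply $x(u)$ pass through an arc of capacity $\alpha$ and then freely to the points of $u$. Join each point of $R$ to $t$ with capacity $p-d/h$, and each other point with capacity $p$. This network accepts $x\ge0$ iff $x\le\alpha$ and

$$x(X)\le p|\Gamma(X)|-(d/h)|R\cap\Gamma(X)|\qquad(X\subseteq U).$$

Each nonempty $\Gamma(X)$ contains some $R$, so these $\binom nh$ networks suffice.

Conversely, suppose that $q$ networks suffice. Put $m=2s_0+h$ and $s=mh$. By Lemmas 1.1(i) and 2.1(i), every $s$-subset $S$ of $W$ has a witness in some network. Assign $S$ to one such network $i(S)$.

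For each network $i$ and each set $L$ with $|L|\le m$, fix an $s$-set $S(i,L)\supseteq L$ assigned to $i$, if there is one. At most $\binom sh n^{s-|L|-h}$ of the $s$-sets containing $L$ share $h$ or more further points with $S(i,L)$. The sum over all $i$ and $L$ is $O(qn^{s-h})$. If $q$ is less than a suitable constant times $n^h$, this is less than $\binom ns$. Then some $S$ satisfies

$$|(S\cap S(i(S),L))-L|<h\qquad(L\subseteq S,\ |L|\le m).\tag{2.2}$$

For $L\subseteq S$, let $\operatorname{cl}L$ be the intersection of all sets assigned to $i(S)$ that contain $L$, and put $R(L)=\operatorname{cl}L-L$. By Lemma 2.2, $\operatorname{cl}L$ has a witness in network $i(S)$ if $|L|\ge s_0$. By (2.2), $|R(L)|<h$ if $|L|\le m$.

For a random $m$-subset $L$ of $S$, the expected number of $y\in L$ with $y\in\operatorname{cl}(L-y)$ is at most $m(h-1)/(s-m+1)<1$. Choose $L$ with no such $y$. Then $R(\cdot)$ is monotone on the subsets of $L$.

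Starting from $Y=L$, delete a point $y$ as long as $R(Y-y)\ne R(Y)$ for some $y\in Y$. This happens fewer than $h$ times. At the end $|Y|\ge2s_0$, and $\operatorname{cl}(Y-y)=R(Y)\cup(Y-y)$ for all $y\in Y$. This contradicts Lemma 2.3. □

The number in Theorem 2.1 is $\Theta(|W|)$ for $0<d\le p$, and $\Theta(|U|)$ for $p(r-1)<d<pr$. These are the numbers of flows in Imai's two theorems.

Now let $E$ be the edge set of $K_n$. By Laman's theorem [11], $P(2,3)$ is the independence polytope of the plane rigidity matroid. Here we obtain explicit constants, even for tests that are only required to be correct on 0-1 vectors.

**Theorem 2.2.** Let $n\ge4$. Let $q$ be the least number of supply networks with integral data such that $X\subseteq E$ is independent in the plane rigidity matroid iff all of them accept $\chi_X$. Then $|E|/6\le q\le|E|/3$. In particular, this matroid is not the intersection of fewer than $|E|/6$ gammoids.

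**Proof:** Fix one of the networks. For closed $Z\not\ni t$, the additive function $\nu(Z)=|Z\cap E|-\kappa(Z)$ is at most the nullity of $Z\cap E$. For a 4-set $S$, the set $E(S)$ is both a circuit and a flat. If the network rejects it, integrality gives a closed set $Z_S\not\ni t$ with $Z_S\cap E=E(S)$ and $\nu(Z_S)=1$.

We claim that $\nu$ vanishes on each intersection of two or more of these sets. The union of two copies of $K_4$ has nullity 2, and their intersection is independent. Hence $\nu(Z_S\cap Z_T)=0$. Next, let $I=Z_{S_1}\cap\dots\cap Z_{S_j}$ with $j\ge2$, and $I'=Z_{S_1}\cap Z_{S_{j+1}}$. The edges in $I\cup I'$ lie in two triangles of $S_1$, so they are independent. Thus $\nu(I\cap I')$ and $\nu(I\cup I')$ are nonpositive, and by induction their sum is zero. This proves the claim.

By inclusion and exclusion, the number of rejected copies of $K_4$ is $\nu(\bigcup Z_S)\le|E|-(2n-3)=\binom{n-2}2$. Therefore $q\ge\binom n4/\binom{n-2}2=|E|/6$.

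For the upper bound, split the vertices into three classes with at most $|E|/3$ pairs inside classes. For each such pair $R$, use the network of Theorem 2.1 with $\alpha=1$, changing the two capacities at $R$ to 0 and 1. An edge set violating the count has at least four vertices, and these include one of the pairs. Finally, every gammoid is given by a supply network with integral data. □

## 3. Plane Skeletal Structures

We now show that arbitrary affine data do not shorten Imai's test for $P(2,3)$ on $K_n$ by more than a constant factor.

We use the two Henneberg operations, both of which preserve independence [11]. The first adds a new vertex with at most two edges. The second deletes an edge and joins a new vertex to its two ends and to one further vertex.

Fix a network of length $N$ representing $P(2,3)$. For each 7-set $T\subseteq W$, Lemmas 2.1(i) and 1.1(iii) give the characteristic vector $z_T$ of a closed set with

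$$g(z_T)(x)=\lambda_T\,\bigl(11-x(E(T))\bigr),\qquad\lambda_T>0.$$

For $L\subseteq W$, put $V_L=\bigcup_{e\in E(L)}V_e$.

### 3.1. Dependencies in a short network

**Lemma 3.1.** There is $\varepsilon>0$ with the following property. If $n$ is large and $N\le\varepsilon n^4$, then there are disjoint sets $S,Y_1,Y_2,Y_3\subseteq W$ with $|S|=7$ such that the following hold for $i=1,2,3$.

(a) We have $z_S=\sum_{T\in\mathcal T_i}c_Tz_T$ for some reals $c_T$ and some family $\mathcal T_i$ of 7-sets $T\subseteq S\cup Y_i$ with $|T\cap S|\le3$.

(b) For each 4-set $L\subseteq S$ and each 7-set $T\subseteq S\cup Y_i$, the vector $z_T$ agrees on $V_L$ with a linear combination of vectors $z_{T'}$ such that $T'\subseteq S\cup Y_i$, $T'\cap L=T\cap L$ and $|T'\cap(S-L)|\le1$.

**Proof:** Choose the four sets uniformly at random, with $|Y_i|=\lfloor n/4\rfloor$.

For (a), condition on $X=S\cup Y_i$. A maximal family $\mathcal F$ of 7-subsets of $X$ with pairwise intersections of size at most 3 has at least $\binom{|X|}4/35^2$ members. We may generate $S$ by applying a random permutation of $X$ to $\mathcal F$ and choosing a random member. By Lemma 1.2, (a) fails with probability at most $N/|\mathcal F|=O(N/n^4)$.

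For (b), order $S$ randomly and let $L$ occupy four given positions. Condition on $L$ and on $X=(S\cup Y_i)-L$. For each $J\subseteq L$, consider the restrictions to $V_L$ of the vectors $z_T$ with $T\subseteq L\cup X$ and $T\cap L=J$, and select a basis among them. At most $16|V_L|$ sets are selected in all.

The set $S-L$ is a uniform 3-subset of $X$. So it meets some selected set in two or more points with probability $O(|V_L|/n^2)$. The expectation of $|V_L|$ is at most $12N/\binom n2$. Hence (b) also fails with probability $O(N/n^4)$. A union bound over $i$ and the 35 choices of positions finishes the proof. □

### 3.2. Intersections of tight closed sets

Fix sets as in Lemma 3.1, and call $T\cap S$ the *trace* of $T$. A family $\tau$ of 7-sets is *admissible* if its members lie in different sets $S\cup Y_i$, every trace has at most three points, and at most two traces have more than one point. A vertex of $S$ is *free* if it lies in no trace with more than one point. An edge of $E(S)$ is *free* if it has a free end. Free vertices exist because $|S|=7$.

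For a member $T$, list its points with the trace first. Join each point of $T-S$ to those of the first two points that precede it. Let $y_T$ be the characteristic vector of the resulting edge set. Put

$$y_\tau=\sum_{T\in\tau}y_T,\qquad z_\tau=\prod_{T\in\tau}z_T,\qquad \xi=\chi_{E(S)}.$$

**Lemma 3.2.** Let $\tau$ be admissible. The number $\mu(\tau)=-\beta_e(z_Sz_\tau)$ is the same for all free edges $e$, and

$$g(z_Sz_\tau)(\xi+y_\tau)=-10\,\mu(\tau).$$

If $\tau\ne\emptyset$, then also $g(z_\tau)(\xi+y_\tau)=0$.

**Proof:** Let $F$ be the set of edges contained in traces. It is the union of at most two cliques on at most three vertices each, so it is independent.

Let $I$ be independent with $F\subseteq I\subseteq E(S)$. By the first Henneberg operation, $\chi_I+y_\tau\in P(2,3)$. This point has exactly 11 edges inside each $T\in\tau$. Let $w$ be $z_Sz_\tau$, or $z_\tau$ with $\tau\ne\emptyset$. Lemma 1.1(ii) gives

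$$g(w)(\chi_I+y_\tau)=0\tag{3.1}$$

whenever $I$ is a base of $E(S)$. If $w=z_\tau$, it gives (3.1) for every such $I$. We show that $\beta_e(w)$ has a common value $\beta$ on all of $E(S)-F$.

Let $v$ be a free vertex. A base of $E(S-v)$ containing $F$ extends to a base of $E(S)$ by any two edges at $v$. By (3.1), all edges of $E(S)$ at $v$ have the same coefficient. Any two free vertices are adjacent, so all free edges have a common coefficient $\beta$. If $w=z_\tau$, omitting one edge at $v$ shows that $\beta=0$.

Next, let $e=v_1v_2\notin F$ be a non-free edge with $F+e$ independent. Take a base $I$ of $E(S-v)$ containing $F+e$, and a third vertex $v_3$ of $S-v$. Both $I+vv_1+vv_2$ and $I-e+vv_1+vv_2+vv_3$ are bases containing $F$. Hence $\beta_e(w)=\beta$.

Finally, let $e\notin F$ with $F+e$ dependent. A circuit has minimum degree at least 3. A vertex of degree at least 3 in $F+e$ is an end of $e$ or lies in two distinct traces. So the circuit is a $K_4$, two of the traces are $\{v_1,v_2,v_3\}$ and $\{v_1,v_2,v_4\}$, and $e=v_3v_4$.

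Let $T$ be the member with the first of these traces. Choose an edge $e'$ of $E(S)$ disjoint from both traces, and apply Lemma 3.1(b) to $T$ with $L=e\cup e'$. Each resulting $T'$ has a trace of at most two points, which avoids $v_4$ and the ends of $e'$. Replacing $T$ by $T'$ therefore gives an admissible family for which $e'$ is free and $e$ falls under one of the two earlier cases. Thus $\beta_e-\beta_{e'}$ vanishes on the corresponding product. This functional depends only on the coordinates in $V_L$, so by linearity $\beta_e(w)=\beta_{e'}(w)=\beta$.

A base $I\supseteq F$ omits 10 of the 21 edges of $E(S)$. Hence (3.1) gives $g(w)(\xi+y_\tau)=10\beta$, as asserted. □

**Theorem 3.1.** The least length of an affine network representing $P(2,3)$ on $K_n$ is $\Theta(n^4)$.

**Proof:** Imai's test consists of $\binom n2$ networks of length $O(n^2)$. For the lower bound, suppose that $N\le\varepsilon n^4$ with $n$ large, and use the sets of Lemma 3.1.

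Put $c_S=-1$, $y_S=0$ and $\mathcal T_i^+=\mathcal T_i\cup\{S\}$, so that $\sum_{T\in\mathcal T_i^+}c_Tz_T=0$. For $i\ne j$, any $w\in\mathbb R^V$ and any point $x$, we have

$$\sum_{T\in\mathcal T_i^+}\ \sum_{T'\in\mathcal T_j^+}c_Tc_{T'}\;g(wz_Tz_{T'})(x+y_T+y_{T'})=0.\tag{3.2}$$

To see this, write each value as the value at $x+y_T$ plus the linear part applied to $y_{T'}$. The first terms cancel on summing over $T'$, and the second on summing over $T$.

Define

$$\mu_i=\sum_{T\in\mathcal T_i}c_T\,\mu(T),\qquad \mu_{ij}=\sum_{T\in\mathcal T_i}\sum_{T'\in\mathcal T_j}c_Tc_{T'}\,\mu(T,T').$$

We evaluate (3.2) by Lemma 3.2, using $z_S^2=z_S$ and $\mu(\emptyset)=\lambda_S$. With $w=\chi_V$ and $x=\xi$, we get $\lambda_S-\mu_i-\mu_j=0$. With $w=z_S$ and $x=\xi$, we get $\lambda_S-\mu_i-\mu_j+\mu_{ij}=0$. These hold for all three pairs $i,j$, so

$$\mu_1=\mu_2=\mu_3=\lambda_S/2,\qquad \mu_{12}=\mu_{13}=\mu_{23}=0.\tag{3.3}$$

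Let $Q\subseteq S\cup Y_3$ be a 7-set with $|Q\cap S|\le1$. With $w=z_Q$, $x=\xi+y_Q$ and $(i,j)=(1,2)$, all families that occur are admissible, and we get

$$\mu(Q)=\sum_{T\in\mathcal T_1\cup\mathcal T_2}c_T\,\mu(Q,T).\tag{3.4}$$

We extend (3.4) to $Q\in\mathcal T_3$. Choose a 4-set $L\subseteq S-Q$. By Lemma 3.1(b), $z_Q=\sum a_{Q'}z_{Q'}$ on $V_L$, where each $Q'\subseteq S\cup Y_3$ avoids $L$ and has $|Q'\cap S|\le1$. For $T\in\mathcal T_1\cup\mathcal T_2$, some vertex of $L$ lies outside $T$. Hence some edge of $E(L)$ is free for $\{Q,T\}$ and for every $\{Q',T\}$. Reading the coefficient of that edge gives $\mu(Q,T)=\sum a_{Q'}\mu(Q',T)$. Likewise $\mu(Q)=\sum a_{Q'}\mu(Q')$. So (3.4) holds for $Q$.

Multiply (3.4) by $c_Q$ and sum over $Q\in\mathcal T_3$. We obtain $\mu_3=\mu_{13}+\mu_{23}$, which contradicts (3.3) because $\lambda_S>0$. □

## 4. The Sum of the Rank Functions of Two Graphs

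### 4.1. The example

Let $n=k(k+3)+2$, and let $G_1$ be the complete graph on $n$ vertices, with edge set $E$. One vertex is denoted by $o$, and the others are called *points*. Divide the points into the following *blocks*:

- $k$ main blocks $W_1,\dots,W_k$, each a copy of $\{1,\dots,k\}$;
- three marker blocks $W'_1,W'_2,W'_3$, each a copy of $\{1,\dots,k\}$;
- one block consisting of a single point $o'$.

Let $E_0$ be the set of edges that do not lie inside a block. The graph $G_2$ has the same edge set $E$. It is the disjoint union of the complete graphs on the blocks and of one isolated edge for each member of $E_0$. Both graphs are simple. Let $\rho_1,\rho_2$ be the rank functions of their cycle matroids, and let $P$ be the polymatroid with rank function $\rho=\rho_1+\rho_2$.

For a nonempty set $S$ of points, $E(S+o)$ is a connected flat of the cycle matroid of $G_1$. By §1.1, the inequality $x(E(S+o))\le\rho(E(S+o))$ defines a facet of $P$. Fix a network representing $P$, and let $z_S$ be the characteristic vector of a closed set given by Lemma 1.1(iii) for this facet. For a point $u$, abbreviate $\beta_{ou}$ to $\beta_u$. Then $\beta_u(z_S)<0$ for $u\in S$.

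Let $H$ be the star of all edges at $o$ in $G_1$, and now put $\xi=2\chi_H+\chi_{E_0}$.

Given sets of points $S_1,\dots,S_j$, the *pattern* of a point $u$ is $\pi(u)=\{i\mid u\in S_i\}$. A set $C$ of points is a *system of centers* if two conditions hold. Each $S_i$ contains exactly one point of $C$ in each block. Each point $u$ with $\pi(u)\ne\emptyset$ has a point $c(u)\in C$ in its own block with $\pi(u)\subseteq\pi(c(u))$.

**Lemma 4.1.** Let $C$ be a system of centers for $S_1,\dots,S_j$, and let $w=z_{S_1}\cdots z_{S_j}$. Then $\beta_u(w)$ depends only on $\pi(u)$, and

$$g(w)(\xi)=\sum_{c\in C}\beta_c(w).$$

**Proof:** Let $F$ consist of the edges $u\,c(u)$ with $u\notin C$ and $\pi(u)\ne\emptyset$. Then $F\cup E_0$ is a forest of $G_2$ containing a $\rho_2$-base of each $E(S_i+o)$. If a forest $H'$ of $G_1$ contains a spanning tree of each $S_i+o$, then $\chi_{H'}+\chi_F+\chi_{E_0}$ lies on all $j$ facets. By Lemma 1.1(ii), $g(w)$ vanishes there.

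We may take $H'=H$. We may also take $H'=H-ou+uv$ if $u\ne v$ and $\pi(u)\subseteq\pi(v)$, and $H'=H-ou$ if $\pi(u)=\emptyset$. Hence $\beta_{uv}(w)=\beta_u(w)$ in the first case, and $\beta_u(w)=0$ in the second. In particular, $\pi(u)=\pi(v)$ implies $\beta_u(w)=\beta_{uv}(w)=\beta_v(w)$.

Subtracting the zero value at $\chi_H+\chi_F+\chi_{E_0}$, we obtain

$$g(w)(\xi)=\sum_u\beta_u(w)-\sum_{e\in F}\beta_e(w)=\sum_{c\in C}\beta_c(w).\qquad\square$$

We also need a standard random construction, as in [9].

**Lemma 4.2.** If $M\le\frac14(27/26)^{k/3}$, there are $M$ words in $\{1,2,3\}^k$ such that any three with distinct indices show each of the 27 triples of letters in some position.

**Proof:** For independent uniform words, the probability of failure is at most $27M^3(26/27)^k<1$. □

### 4.2. The lower bound

The proof shows that in a small network $\beta_{o'}$ obeys a product rule. It then imitates the proof that a derivation annihilates every idempotent.

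**Theorem 4.1.** If an affine network of size $N$ represents the polymatroid with rank function $\rho_1+\rho_2$, then $864\,kN^3>(27/26)^{k/3}$. Thus $N\ge2^{\Omega(\sqrt n)}$, with no restriction on the number of nonzero coefficients.

**Proof:** Suppose not. Let $\mathcal A=\mathbb Z_{6N}^3\times\mathbb Z_k$, a group of order $M=216kN^3$. Let $\mathcal A_1,\mathcal A_2,\mathcal A_3$ be its three coordinate subgroups $\mathbb Z_{6N}$. Take words $\omega^a$ $(a\in\mathcal A)$ from Lemma 4.2, and put $\Pi(a,l)=\{v\mid\omega^a_v=l\}$ for $l=1,2,3$.

For fixed $a$, these three parts are nonempty and disjoint. Two or three parts with distinct indices $a$ have a common point. Also $\Pi(a,1)\not\subseteq\Pi(a',1)$ for $a\ne a'$.

For $j\in\mathcal A^k$, $a\in\mathcal A$ and $m\in\mathcal A^3$, let $S(j,a,m)$ consist of $o'$, the part $\Pi(j_b,\omega^a_b)$ of each main block $W_b$, and the part $\Pi(m_i,1)$ of each marker block $W'_i$.

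*(step 1) Choice of the sets.* Choose $(j,a,m)$ uniformly at random, and put $S=S(j,a,m)$. For $\sigma\in\mathcal A_i$, let $T(i,\sigma)$ be the set obtained by adding $\sigma$ to both $a$ and $m_i$. Let $\mathcal T_i$ be the indexed family of the sets $T(i,\sigma)$ with $\sigma\ne0$. We claim that, with positive probability, both of the following hold.

(a) For $i=1,2,3$, we have $z_S=\sum_{T\in\mathcal T_i}c_Tz_T$ for some reals $c_T$.

(b) For each $T\in\mathcal T_1\cup\mathcal T_2\cup\mathcal T_3$ and each main block $W_b$, consider the list of $M$ vectors obtained from $z_T$ by varying $j_b$ alone. In this list, $z_T$ has $2N+1$ expressions with pairwise disjoint index sets of size at most $N$.

The parameters of the sets $T(i,\sigma)$, $\sigma\in\mathcal A_i$, form a coset of size $6N$. Given this coset, $(j,a,m)$ is a uniform member of it. By Lemma 1.2, (a) fails with probability at most $3N/(6N)=1/2$. Given all other parameters, $j_b$ is uniform. So (b) fails with probability at most $18N\cdot k\cdot(2N+1)N/M\le1/4$. This proves the claim. Fix parameters satisfying (a) and (b).

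For $T\in\mathcal T_i$, choose a point $u(T)$ of $(T-S)\cap W'_i$. Members of the other two families agree with $S$ on $W'_i$, so none of them contains $u(T)$.

*(step 2) The product rule.* Let $I\subseteq\{1,2,3\}$ with $|I|\ge2$. Let $T_i\in\mathcal T_i$ for $i\in I$, and put $w=\prod_{i\in I}z_{T_i}$. We prove that

$$\beta_{o'}(w)=\sum_{i\in I}\beta_{u(T_i)}(w).\tag{4.1}$$

The sets $T_i$ have a system of centers. Take $o'$, one common point in each marker block, and one point from each part that they use in each main block.

The subgroups $\mathcal A_i$ meet pairwise in $0$, so the $T_i$ use words with distinct indices. Hence in some main block $W_b$ they are pairwise disjoint. The centers in $W_b$ have the patterns $\{i\}$, $i\in I$, as do the points $u(T_i)$. Let $C'$ be the set of centers outside $W_b$, and define a linear functional on $\mathbb R^V$ by

$$\Phi(w')=g(w')(\xi)-\sum_{c\in C'}\beta_c(w').$$

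By Lemma 4.1, $\Phi(w)$ equals the right side of (4.1).

By (b), we can express the vectors $z_{T_i}$, one after another, by varying $j_b$ over pairwise disjoint index sets. Indeed, at most $2N$ indices have to be avoided at any stage. Then $w$ is a linear combination of products $w'=\prod_{i\in I}z_{T'_i}$, where $T'_i$ agrees with $T_i$ outside $W_b$ and the parts $T'_i\cap W_b$ have distinct indices.

These parts have a common point, which together with $C'$ forms a system of centers for the $T'_i$. That point has the same pattern as $o'$, so Lemma 4.1 gives $\Phi(w')=\beta_{o'}(w')$. By linearity, $\Phi(w)=\beta_{o'}(w)$. This proves (4.1).

*(step 3) Conclusion.* Put

$$\eta_i=\sum_{T\in\mathcal T_i}c_T\,\beta_{u(T)}(z_Tz_S).$$

Multiply (4.1) by $\prod_{i\in I}c_{T_i}$ and sum over all choices of the $T_i$. By (a) and $z_S^2=z_S$, we obtain

$$\beta_{o'}(z_S)=\sum_{i\in I}\eta_i\qquad(|I|\ge2).$$

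Comparing $I=\{1,2,3\}$ with its three two-element subsets gives $\eta_1=\eta_2=\eta_3=0$. Hence $\beta_{o'}(z_S)=0$. But $o'\in S$, so $\beta_{o'}(z_S)<0$, a contradiction. □

## Concluding Remarks

Among exact tests by fixed networks, the method of [7] leaves little room for improvement. For supply networks, each of its two flow counts has the right order on the hypergraphs identified after Theorem 2.1. For plane skeletal structures, its length has the right order among all affine networks. For the sum of two graphic rank functions, no affine network of polynomial size exists in general. In particular, the class of polytopes with polynomial-size affine networks is closed under intersection but not under Minkowski sum.

Three questions remain open. We do not know whether Theorem 3.1 holds with size in place of length. We do not know whether it extends to the bound $\Omega(n^{r+\lceil d/p\rceil})$ for all the parameters of Theorem 2.1. Nor do we know whether the exponent $\sqrt n$ in Theorem 4.1 can be raised by another pair of graphs.

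## References

[1] Conforti, M., Kaibel, V., Walter, M., and Weltge, S.: Subgraph Polytopes and Independence Polytopes of Count Matroids. arXiv:1502.02817, 2015.

[2] Deák, B., and Madarasi, P.: Asymptotically Faster Algorithms for Recognizing $(k,\ell)$-Sparse Graphs. arXiv:2604.13025, 2026.

[3] Edmonds, J.: Submodular Functions, Matroids, and Certain Polyhedra. *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970, 69–87.

[4] Fiorini, S., and Pashkovich, K.: Uncapacitated Flow-Based Extended Formulations. *Mathematical Programming*, Vol. 153 (2015), 117–131.

[5] Füredi, Z.: On Finite Set-Systems Whose Every Intersection Is a Kernel of a Star. *Discrete Mathematics*, Vol. 47 (1983), 129–132.

[6] Gale, D.: A Theorem on Flows in Networks. *Pacific Journal of Mathematics*, Vol. 7 (1957), 1073–1082.

[7] Imai, H.: Network-Flow Algorithms for Lower-Truncated Transversal Polymatroids. *Journal of the Operations Research Society of Japan*, Vol. 26 (1983).

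[8] Iwata, S., Kamiyama, N., Katoh, N., Kijima, S., and Okamoto, Y.: Extended Formulations for Sparsity Matroids. arXiv:1403.7272, 2014.

[9] Kleitman, D. J., and Spencer, J.: Families of $k$-Independent Sets. *Discrete Mathematics*, Vol. 6 (1973), 255–262.

[10] Krauthgamer, R., and Rika, I.: Mimicking Networks and Succinct Representations of Terminal Cuts. arXiv:1207.6246, 2012.

[11] Laman, G.: On Graphs and Rigidity of Plane Skeletal Structures. *Journal of Engineering Mathematics*, Vol. 4 (1970), 331–340.

[12] Martin, R. K.: Using Separation Algorithms to Generate Mixed Integer Model Reformulations. *Operations Research Letters*, Vol. 10 (1991), 119–128.

[13] Mason, J. H.: On a Class of Matroids Arising from Paths in Graphs. *Proceedings of the London Mathematical Society* (3), Vol. 25 (1972), 55–74.

[14] Minsky, M., and Papert, S.: *Perceptrons*. MIT Press, 1969.

[15] Padberg, M. W., and Wolsey, L. A.: Trees and Cuts. *Annals of Discrete Mathematics*, Vol. 17 (1983), 511–517.

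[16] Pelleriti, N., and Pokutta, S.: A Near-Cubic Lower Bound on the Extension Complexity of the Spanning Tree Polytope. arXiv:2612.14834 (revised version).

[17] Pokutta, S.: (Approximate) Symmetric Extension Complexity of the Spanning Tree Polytope. arXiv:2606.17017, 2026.

[18] Živný, S., Cohen, D. A., and Jeavons, P. G.: The Expressive Power of Binary Submodular Functions. *Discrete Applied Mathematics*, Vol. 157 (2009), 3347–3358.
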